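# The Exact Price of Uncoordinated Triggers in Federated Learning with Order-Blind Uploads

Claude

*Autonomous unpublished manuscript*

**Abstract**—In event-triggered federated learning (FL), each device decides from its own data when to upload. We determine what this freedom costs statistically when the server does not know the triggering rules. There are $n$ devices with different data distributions, and the loss is smooth and strongly convex with bounded derivatives. The server knows only that the gaps between uploads lie in $[\ell_-,\ell_+]$, where $\ell_+=n^{o(1)}$ and $\ell_+/\ell_-$ stays away from one. An upload may carry any information about the new samples except their order of arrival. We prove that the local minimax risk has a sharp transition at $T_0=\ln n/(2\lambda)$ samples per device, where $\lambda\asymp1/\ell_+$ solves an explicit equation. With $T=cT_0$ samples and $c\le1$, the risk is $n^{-c+o(1)}$. For $c>1$, it is asymptotically the centralized risk with $T-T_0$ samples per device. The lower bound holds even if every device makes at most one threshold test during the whole run. It is attained by a new weighting rule applied to uploaded batch losses. With gradient uploads only, the same rule is asymptotically efficient whenever $T/(\ell_+\ln n)\to\infty$, and this condition is necessary. If the timing does not depend on the data, or if uploads reveal the order of the samples, $T/\ell_+\to\infty$ suffices.

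**Index Terms**—Federated learning, event-triggered communication, optional stopping, linear speedup, asymptotic efficiency, minimax lower bound.

## I. INTRODUCTION

Federated learning trains one model on data that are spread over many devices. Its statistical promise is the linear speedup: $n$ devices with $T$ samples each should give a squared error of order $1/(nT)$, ideally with the constant of a centralized learner.

We consider devices $j=1,\dots,n$ that observe independent streams $\xi_j(1),\xi_j(2),\dots$, where stream $j$ is i.i.d. with law $P_j$. With $f_j(w)=\mathbb E f_j(w,\xi_j(1))$, the server seeks

$$w^*=\arg\min_{w\in\mathcal W} f(w),\qquad f(w)=\frac1n\sum_{j=1}^n f_j(w),\tag{1}$$

where $\mathcal W\subset\mathbb R^m$.

Event-triggering saves communication by letting each device choose its upload times. He, Yi, Zhao, Johansson and Gupta [1] argued that the triggering thresholds should be uncoordinated and of no prescribed form, so that each device can fit them to its own data and hardware. For such thresholds they proved asymptotic efficiency and the rate $O(1/(nT))$. That result holds $n$ fixed, and its thresholds are asymptotically smaller than a single stochastic gradient step.

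Once devices stay silent for many steps, a new difficulty appears. The time of an upload is correlated with its content, which biases the upload. Noise averages out over devices, but bias need not. The server also cannot correct for a rule that it does not know. This paper asks whether the linear speedup survives uncoordinated triggering in a large network, and at what cost.

### A. Related Work

Event-triggered stochastic gradient methods are analyzed in [1]–[3], and decaying communication rates in [4]. Fellouris [5] obtains efficient estimation of a common parameter from level-triggered messages whose thresholds the server knows. Efficiency of local stochastic gradient descent under a fixed schedule is proved in [6].

Unequal amounts of local work are handled by normalization in [7], unknown participation by reweighting in [8], and arbitrary delays in [9]. These analyses treat the timing as unrelated to the current gradient noise. Devices that stop according to their data appear in [10] and [11], where the stopping rule is part of the design.

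The bias caused by optional stopping is a classical subject. Blackwell's unbiased estimator [12] requires the stopping rule to be known, and [13] bounds the bias of sample means under general rules. Weights chosen before the data they multiply are used for adaptive experiments in [14] and [15]. Our weighting rule borrows from [14] the idea of shrinking a residual online. In [14] the regressor is known when its weight is chosen. Here the corresponding quantity is the length of the batch, which is not yet known, and this is what limits the speed of the correction.

Our lower bound uses the duality between polynomial inequalities and moment-matching priors, as in [16], together with the van Trees inequality [17]. We are not aware of an earlier minimax result for FL under unknown data-dependent upload times.

### B. Contributions

We assume a smooth, strongly convex loss with bounded derivatives and known bounds $\ell_-<\ell_+$ on the gaps between uploads (Assumptions II.1 and II.2). Uploads are *order-blind*: they do not reveal the order of the samples collected since the previous upload. Accumulated gradients, local minimizers, local training on shuffled data and the shuffled data themselves are all order-blind.

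- We give a server-side weighting rule whose bias decays like $e^{-\lambda T}$ under every admissible trigger. For plain averaging the bias can be of order $1/T$.
- We prove that no order-blind protocol has a better exponent, and we find the exact local minimax risk. Above the transition, uncoordinated triggering costs precisely $T_0=\ln n/(2\lambda)$ samples per device, to first order. Below it, the linear speedup is impossible.
- We give an algorithm that uploads only gradient sums and satisfies the central limit theorem with the optimal variance whenever $T/(\ell_+\ln n)\to\infty$. No order-blind protocol is efficient under a weaker growth condition.

Our model differs from that of [1] in two ways. Samples seen during a silent period are accumulated instead of discarded, and silence is subject to a timeout.

### C. Notations and Paper Outline

*Notations:* $\|\cdot\|$ is the Euclidean or operator norm. For a signed measure $\Gamma$, $|\Gamma|$ is its variation measure and $\|\Gamma\|$ is the mass of $|\Gamma|$. Limits are taken as $n\to\infty$. The losses, the distributions, $T$ and $\ell_\pm$ may depend on $n$, while $m$ is fixed. The letter $C$ denotes constants that do not depend on $n$ or on the triggers.

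*Paper outline:* Section II presents the model, the algorithms and the theorems. Section III works out examples, and Section IV concludes. The Appendix contains the full proofs.

## II. MAIN RESULTS

### A. Uncoordinated Triggers

Let $\mathcal F(t)$ be generated by all samples and all random coins up to time $t$. The samples at time $t+1$ are independent of $\mathcal F(t)$. The triggers are *admissible* if device $j$ uploads at $\mathcal F$-stopping times $\tau_1^j<\tau_2^j<\cdots$ that satisfy

$$\ell_-\le\tau_k^j-\tau_{k-1}^j\le\ell_+,\qquad\tau_0^j=0.$$

The server knows the integers $1\le\ell_-<\ell_+$ and nothing else about the triggers. Any threshold rule with timeout $\ell_+$ is admissible with $\ell_-=1$.

The samples at times in $(\tau_{k-1}^j,\tau_k^j]$ form *batch* $k$ of device $j$. The server may reply to each upload. A protocol is *order-blind* if every upload is a function of three things: the multisets of samples in the device's batches so far, the replies it has received, and coins not used by the triggers. Message sizes are unrestricted. At time $T$ the server outputs an estimate $\hat w$.

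**Assumption II.1:** There are constants $L\ge s>0$ and a closed ball $\mathcal W$, all independent of $n$, with the following properties. On $\mathcal W$, every $f_j(\cdot,\xi)$ has gradient and Hessian of norm at most $L$, and its Hessian is $L$-Lipschitz. The function $f$ is $s$-strongly convex on $\mathcal W$, and $w^*$ lies at distance at least one from the boundary.

**Assumption II.2:** $\liminf\ell_+/\ell_->1$ and $\ln\ell_+=o(\ln n)$.

**Remark II.1:** The distributions $P_j$ may be arbitrarily different. Assumption II.2 covers any fixed $\ell_-<\ell_+$. It also covers growing gaps, for which the communication rate tends to zero.

Let $H=\nabla^2f(w^*)$, let $S_j$ be the covariance of $\nabla f_j(w^*,\xi_j(1))$, and put

$$\Sigma=H^{-1}\Big(\frac1n\sum_jS_j\Big)H^{-1}.$$

We fix a unit vector $v$ such that $\sigma^2=v^\top\Sigma v$ satisfies $\liminf\sigma^2>0$. The centralized risk in direction $v$ is asymptotically $\sigma^2/(nT)$.

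Let $\mathcal N$ be the set of $P'=(P_1',\dots,P_n')$ with $|dP_j'/dP_j-1|\le T^{-1/2}$ for all $j$. The local minimax risk is

$$\mathcal R=\inf_{\text{order-blind protocols}}\ \sup_{P'\in\mathcal N}\ \sup_{\text{admissible triggers}}\mathbb E\,\langle v,\hat w-w^*(P')\rangle^2 .$$

Our results are governed by the unique $\lambda>0$ with

$$\ell_+e^{-\lambda\ell_-}+\ell_-e^{-\lambda\ell_+}=\ell_+-\ell_-.\tag{2}$$

We define $T_0$ and $d$ by

$$T_0=\frac{\ln n}{2\lambda},\qquad\frac1d=\frac{1-e^{-\lambda\ell_-}}{\ell_-}=\frac{1+e^{-\lambda\ell_+}}{\ell_+}.\tag{3}$$

The last equality is a rearrangement of (2). Lemma A.1 shows that $T_0\asymp\ell_+\ln n$.

### B. Aggregation with Balanced Weights

A weighted sum of samples must meet two requirements. The weight of a batch should be fixed before the batch starts, so that optional stopping cannot bias the noise. The weights of each device should also add up to one, because the devices have different distributions. These requirements conflict, since the length of a batch is unknown in advance. Algorithm 1 keeps a balance $r$ of unassigned weight and drives it to zero.

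---

**Algorithm 1** Balanced weights for device $j$ on a window $(t_0,t_1]$

1. **Inputs:** integers $T_a\ge\ell_+$ and $T_b\ge0$, with $t_1=t_0+T_a+T_b+3\ell_+$. Set $r\leftarrow1$.
2. **For** each $k$ with $t_0\le\tau_{k-1}^j\le t_1-\ell_+$, in increasing order:
   - At time $\tau_{k-1}^j$, set $a\leftarrow\min\{r/d,\,1/T_a\}$. Give every time $t$ in batch $k$ the weight $a_j(t)=a$.
   - When the batch arrives, set $r\leftarrow r-a\,(\tau_k^j-\tau_{k-1}^j)$.
3. All other times have weight zero.

---

The algorithm runs at the server and uses only upload times. Late weights may be negative.

**Proposition II.1:** For all admissible triggers, $a_j(t)$ is $\mathcal F(t-1)$-measurable. On every sample path, $|a_j(t)|\le1/T_a$ and

$$\Big|1-\sum_ta_j(t)\Big|\le e^{-\lambda T_b},\qquad\sum_t|a_j(t)|\le5,\qquad\Big|T_a\sum_ta_j(t)^2-1\Big|\le\frac{4\ell_+}{T_a}.$$

*Proof sketch:* After about $T_a$ samples the cap $1/T_a$ becomes inactive. A batch of length $\ell$ then multiplies the balance by $1-\ell/d$, whose modulus is at most $e^{-\lambda\ell}$. The full proof is in Appendix A. □

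Suppose that each upload is the loss function of its batch, $w\mapsto\sum_{t\in\text{batch}}f_j(w,\xi_j(t))$. This upload is order-blind. Running Algorithm 1 on $(0,T]$, the server can output

$$\hat w\in\arg\min_{w\in\mathcal W}\hat f(w),\qquad\hat f(w)=\frac1n\sum_j\sum_ta_j(t)f_j(w,\xi_j(t)).\tag{4}$$

### C. The Exact Minimax Risk

Call a trigger a *one-test trigger* if it is deterministic and makes at most one data-dependent decision in the whole run. That decision compares a fixed threshold with the sum of a scalar statistic over some of the device's own past samples.

**Theorem II.1:** Under Assumptions II.1 and II.2, let $T/T_0\to c\in(0,\infty]$.

1. If $c\le1$, then $\mathcal R=n^{-c+o(1)}$.
2. If $c>1$, then
$$\mathcal R=(1+o(1))\,\frac{\sigma^2}{n\,(T-T_0)}.$$

The upper bounds are attained by (4), which uses neither $P$ nor $v$. The lower bounds remain true if all devices are restricted to one-test triggers.

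*Proof sketch:* For the upper bounds, the bias $e^{-\lambda T_b}$ drops to the noise level when $T_b\approx T_0$. The lower bounds follow from Proposition II.2 below and the van Trees inequality. The full proof is in Appendices B and D. □

The converse shows that unknown triggers can erase all the information that the last part of the stream carries about a small shift of the population. Consider one device with law $P$ and a function $x$ with $\mathbb E_Px=0$ and $|x|\le G$. Put $dP_\theta=(1+\theta x)\,dP$.

Let $T_1<T$ be a nonnegative multiple of $\ell_-$, and consider triggers that upload every $\ell_-$ steps until time $T_1$. The *record* of the device consists of its first $T_1$ samples and the multisets of its later batches, up to the first upload at or after time $T$. It contains everything that an order-blind protocol can learn from the device.

**Proposition II.2:** Let $T\ge\max\{\ell_+,3\}$ and

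$$h_0=\frac{e^{-\lambda(T-T_1+\ell_+)}}{10\,G\,T^4}.$$

There are distributions $\Pi_h$, $|h|\le h_0$, on pairs $(\theta,\text{one-test trigger})$ with the following properties.

1. Under $\Pi_h$, we have $|\theta|\le1/(GT)$ and $\mathbb E\theta=h$.
2. If a pair is drawn from $\Pi_h$ and the samples are i.i.d. $P_\theta$, then the Fisher information of the record about $h$ is at most $T_1\,\mathbb E_Px^2/(1-2/T)$.

In particular, for $T_1=0$ the law of the record does not depend on $h$.

*Proof sketch:* Give the two extreme gaps *signed* probabilities under which the mean gap is zero. For the resulting signed mixture of schedules, single threshold tests cancel the first-order effect of $\theta$ on every batch. Bernstein's inequality makes this cancellation exact. The signed mixture has total variation about $e^{\lambda(T-T_1)}$, so a small multiple of it can be added to a true prior. The full proof is in Appendix C. □

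**Remark II.2:** The hard instances are close to the ideal case. Under $\Pi_h$, with probability at least $1-1/T$, a device has the unperturbed law $P$ and uploads periodically. No device colludes with another or reacts to the server.

**Remark II.3:** The factor $\ln n$ needs both data-dependent timing and order-blind uploads.

- If the upload times are independent of the samples, the server can weight all received samples of a device equally.
- If uploads reveal the order, the server can weight the first $T-\ell_+$ samples equally. One additional partial sum at that common checkpoint is enough.

In both cases the weights of each device sum exactly to one. The argument of Appendix B, conditioned on the upload times in the first case, then gives risk at most $(1+o(1))\sigma^2/(nT)$ whenever $T/\ell_+\to\infty$. Thus the order of arrival, which is irrelevant for a fixed sample size, is worth a factor $\ln n$ in the required horizon.

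### D. Asymptotic Efficiency with Gradient Uploads

Estimator (4) needs whole loss functions. We now let the server reply with a model $z$ and let the device upload only $\sum_{t\in\text{batch}}\nabla f_j(z,\xi_j(t))$.

A *measurement at $z$* runs Algorithm 1 on a fresh window, with $z$ as the reply throughout, and returns

$$\hat g(z)=\frac1n\sum_j\sum_ta_j(t)\nabla f_j(z,\xi_j(t)).$$

Put $N=nT$. A measurement *of accuracy $\varepsilon$* uses

$$T_a=\max\{\ell_+,\lceil TN^{-0.1}\rceil\},\qquad T_b=\lceil\lambda^{-1}\ln(2L/\varepsilon)\rceil.$$

In Algorithm 2, all points are projected onto $\mathcal W$, and a singular $\hat H$ is replaced by the identity. The constants $\varepsilon_0$ and $k_0$ depend only on $m,L,s,\mathcal W$.

---

**Algorithm 2** FL with uncoordinated triggers and gradient uploads

1. Starting from any $z\in\mathcal W$, repeat $k_0$ times: $z\leftarrow z-\hat g(z)/L$, with accuracy $\varepsilon_0$.
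2. **For** $i=0,1,\dots$, put $\varepsilon_i=\max\{\varepsilon_0^{(3/2)^i},N^{-0.4}\}$.
   - Measure at $z$ and at $z+\sqrt{\varepsilon_i}\,e_l$, $l=1,\dots,m$, with accuracy $\varepsilon_i$. Here $e_l$ is the $l$th coordinate vector.
   - Let $\hat H$ have columns $(\hat g(z+\sqrt{\varepsilon_i}\,e_l)-\hat g(z))/\sqrt{\varepsilon_i}$, and set $z\leftarrow z-\hat H^{-1}\hat g(z)$.
   - Leave the loop if $\varepsilon_i=N^{-0.4}$.
3. Spend all remaining time on one measurement at $z$, with $T_b=\lceil\lambda^{-1}\ln N\rceil$.
4. **Output:** $\hat w=z-\hat H^{-1}\hat g(z)$.

---

**Theorem II.2:** Under Assumptions II.1 and II.2, Algorithm 2 has the following properties, uniformly over $P'\in\mathcal N$ and over admissible triggers.

1. There is a constant $C$ such that, for large $n$ and $T\ge C\ell_+\ln n$,
$$\mathbb E\|\hat w-w^*(P')\|^2\le\frac C{nT}.$$
2. If $T/(\ell_+\ln n)\to\infty$, then
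$$\frac{\sqrt{nT}}{\sigma}\,\langle v,\hat w-w^*(P')\rangle\xrightarrow{d}N(0,1),$$
and the second moment tends to one.

Conversely, if $T\ge\ell_+$ and some order-blind protocol has worst-case risk $(1+o(1))\sigma^2/(nT)$, then $T/(\ell_+\ln n)\to\infty$.

*Proof sketch:* A measurement of accuracy $\varepsilon$ needs settling time $O(\ell_+\ln(1/\varepsilon))$. Newton steps improve the accuracy superlinearly, so these times add up to $O(\ell_+\ln N)$. The last measurement is a martingale up to a negligible error. The full proof is in Appendix E. □

## III. NUMERICAL EXAMPLES

The values in this section are computed from formulas. No simulations are reported.

### A. Plain Averaging

Let $f_j(w,\xi)=\frac12(w-\xi)^2$ with fair signs $\xi=\pm1$, so that $w^*=0$. Take $\ell_-=1$ and $\ell_+=2$. Each device uploads at once if the first sample of a batch is $+1$, and otherwise waits for one more sample.

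Dividing each batch sum by its length gives mean $\frac12\cdot1+\frac12\cdot(-\frac12)=\frac14$. This bias never decays.

Averaging all received samples of a device is better. The last sample is withheld exactly when it starts a batch and equals $-1$, which has limiting probability $\frac23\cdot\frac12$. The bias is therefore $(1+o(1))/(3T)$, and the linear speedup ends when $n$ is of order $T$.

Here (2) gives $e^{-\lambda}=\sqrt2-1$. By Theorem II.1, balanced weights extend the linear speedup to $n=(3+2\sqrt2)^{(1-o(1))T}$ devices, and no order-blind protocol goes further in the worst case.

### B. The Constant

The product $\lambda\ell_+$ depends only on $\ell_+/\ell_-$. As this ratio grows, it tends to the root of $y=1+e^{-y}$.

| $\ell_+/\ell_-$ | $\lambda\ell_+$ | $T_0/\ell_+$ |
|---|---|---|
| $2$ | $1.763$ | $0.284\ln n$ |
| $3$ | $1.552$ | $0.322\ln n$ |
| $\to\infty$ | $1.278$ | $0.391\ln n$ |

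The last column counts the uploads that the slowest admissible device makes before the transition.

## IV. CONCLUSIONS AND FUTURE WORK

For smooth, strongly convex FL with bounded gaps and order-blind uploads, unknown triggers cost exactly $\ln n/(2\lambda)$ samples per device, to first order. Balanced weights attain this limit, and gradient uploads attain its order.

Three questions remain open. We do not know the exact constant when only gradients are uploaded. We have not treated norm thresholds without a timeout, where silence itself constrains the data. We have also not treated a dimension that grows with $n$.

## APPENDIX

### A. Proof of Proposition II.1

The weight of the batch containing $t$ is determined by upload times not later than $t-1$. It is therefore $\mathcal F(t-1)$-measurable.

The first weighted batch starts by time $t_0+\ell_+$, and the last one ends in $(t_1-\ell_+,t_1]$. So the weighted batches cover an interval of length at least $T_a+T_b+\ell_+$.

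By (3), $\ell_+/2<d<\ell_+\le T_a$. As long as $r>d/T_a$, the weight is $1/T_a$, and $r=1-u/T_a$ after $u$ samples. This first phase ends with $T_a-d\le u<T_a-d+\ell_+$. At that moment $|r|\le d/T_a$.

From then on $a=r/d$, and a batch of length $\ell$ multiplies $r$ by $1-\ell/d$. By Lemma A.1, at a batch boundary $u'$ steps into this second phase,

$$|r|\le\frac d{T_a}e^{-\lambda u'}.$$

Hence $|a|\le1/T_a$ throughout. The second phase lasts at least $T_b$ steps, and the final balance equals $1-\sum_ta_j(t)$. This proves the first displayed bound.

The sample with index $i=0,1,\dots$ in the second phase has weight of modulus at most $T_a^{-1}e^{-\lambda\max\{i-\ell_+,0\}}$. These moduli sum to at most $(\ell_++1+1/\lambda)/T_a\le3\ell_+/T_a$. Thus

$$1-\frac{\ell_+}{T_a}\le\frac u{T_a}\le T_a\sum_ta_j(t)^2\le\sum_t|a_j(t)|\le1+\frac{4\ell_+}{T_a}\le5,$$

which gives the other two bounds. □

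### B. Proof of the Upper Bounds in Theorem II.1

For $P'\in\mathcal N$, the gradient and Hessian of the objective change by at most $LT^{-1/2}$. For large $n$, Assumption II.1 therefore holds under $P'$ with $s/2$ in place of $s$ and distance $1/2$ from the boundary. Moreover $\Sigma(P')=\Sigma+o(1)$ uniformly. We work under $P'$ and omit the primes.

Suppose that $\lambda T_b\to\infty$, and put $Z=\nabla\hat f(w^*)$. Lemma A.2 and $\nabla f(w^*)=0$ give $\|Z-M\|\le Le^{-\lambda T_b}$, where $M$ is a martingale sum with

$$\mathbb E\langle v,H^{-1}M\rangle^2\le\Big(1+\frac{4\ell_+}{T_a}\Big)\frac{\sigma^2+o(1)}{nT_a},\qquad\mathbb E\|M\|^2\le\frac C{nT_a}.$$

Fix a small $\epsilon>0$. Let $\Omega$ be the event that $\|Z\|\le\epsilon$ and $\sup_{\mathcal W}\|\nabla^2\hat f-\nabla^2f\|\le\epsilon$. The Hessian of $\hat f$ is $5L$-Lipschitz. Applying Lemma A.2 on a fixed finite net of $\mathcal W$ gives $\mathbb P(\Omega^c)\le C_\epsilon e^{-nT_a/C_\epsilon}$ for large $n$.

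On $\Omega$, the function $\hat f$ is $s/4$-strongly convex, so $\|\hat w-w^*\|\le4\|Z\|/s$. Hence $\hat w$ is an interior point, and

$$0=\nabla\hat f(\hat w)=Z+\bar H(\hat w-w^*),\qquad\|\bar H-H\|\le C\epsilon,$$

where $\bar H$ averages $\nabla^2\hat f$ along the segment from $w^*$ to $\hat w$. It follows that $\|\hat w-w^*+H^{-1}Z\|\le C\epsilon\|Z\|$ on $\Omega$. Off $\Omega$, the error is at most the diameter of $\mathcal W$. Therefore

$$\big(\mathbb E\langle v,\hat w-w^*\rangle^2\big)^{1/2}\le\frac{\sigma\sqrt{1+4\ell_+/T_a}+C\epsilon+o(1)}{\sqrt{nT_a}}+Ce^{-\lambda T_b}.\tag{5}$$

If $c\le1$, take $T_a=\ell_+$ and $T_b=T-4\ell_+$. Then $e^{-\lambda T_b}=n^{-c/2+o(1)}$, and (5) bounds the risk by $n^{-c+o(1)}$.

If $c>1$, take $T_b=\lceil T_0+\lambda^{-1}\ln T\rceil$ and $T_a=T-T_b-3\ell_+$. Then $e^{-\lambda T_b}\le1/(T\sqrt n)=o((nT)^{-1/2})$. By Lemma A.1, $T_a=(1+o(1))(T-T_0)$ and $\ell_+=o(T_a)$. Letting $n\to\infty$ and then $\epsilon\to0$ in (5) proves the claim. □

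### C. Proof of Proposition II.2

**Step 1: Signed schedules.** Put $U=T-T_1$ and $b=\ell_+-\ell_-$, and define

$$p(\ell_-)=\frac{\ell_+}b,\qquad p(\ell_+)=-\frac{\ell_-}b.$$

These numbers sum to one. Equation (2) says that the numbers $|p(\ell_\pm)|e^{-\lambda\ell_\pm}$ also sum to one.

A *schedule* is a word $\alpha=(\alpha_1,\alpha_2,\dots)$ of finitely many batch lengths from $\{\ell_-,\ell_+\}$. Write $|\alpha|=\sum_k\alpha_k$ and $p(\alpha)=\prod_kp(\alpha_k)$. Let $\mathcal A_u$ be the set of schedules with $|\alpha|\ge u$ whose proper prefixes all have total length less than $u$.

These schedules are the leaves of a finite binary tree. The sum of $p$ over the leaves below a node equals the value of $p$ at that node. Since every leaf has $|\alpha|\le u+\ell_+$, we obtain

$$\sum_{\alpha\in\mathcal A_u}p(\alpha)=1,\qquad\sum_{\alpha\in\mathcal A_u}|p(\alpha)|\le e^{\lambda(u+\ell_+)}.\tag{6}$$

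All triggers below produce a schedule $\alpha\in\mathcal A_U$ after time $T_1$. The *ordered record* consists of $\alpha$ and the first $T_1+|\alpha|\le2T$ samples. As reference measure we take counting measure on $\alpha$ times the product of copies of $P$ on the samples. Writing $x_t=x(\xi(t))$, a deterministic trigger with parameter $\theta$ gives the density

$$\mathbf 1\{\text{the trigger produces }\alpha\}\prod_{t\le T_1+|\alpha|}(1+\theta x_t).\tag{7}$$

A signed measure on pairs $(\theta,\text{trigger})$ induces a signed density by integrating (7).

Let $X=\sum_{t\le T_1}x_t$. For batch $k$ after time $T_1$, let $Z_k$ be the sum of $x_t$ over the batch, and let $Y_k$ be the sum over its first $\ell_-$ samples.

**Step 2: Three signed mixtures.** Let $\nu$ be the measure of Lemma A.3 with $D=2T$ and $\rho=1/(GT)$. On the extended real line, define

$$\beta=GT(\delta_{-\infty}+\delta_{+\infty})-\mathrm{Leb}_{[-GT,GT]}.$$

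Then $\|\beta\|=4GT$, and for $|y|\le GT$,

$$\beta\{\mu:\mu<y\}=-y,\qquad\beta\{\mu:\mu\ge y\}=y.\tag{8}$$

*(a)* The measure $\Gamma_1$ draws $\theta$ from $\nu$ and gives weight $p(\alpha)$ to the fixed schedule $\alpha\in\mathcal A_U$. The product in (7) is a polynomial in $\theta$ of degree at most $2T$. So $\Gamma_1$ induces the density

$$p(\alpha)\Big(X+\sum_kZ_k\Big).\tag{9}$$

*(b)* The measure $\Gamma_2$ has $\theta=0$. For a schedule $\alpha'$ with $|\alpha'|<U$, a threshold $\mu$ and a schedule $\alpha''\in\mathcal A_{U-|\alpha'|}$, consider the following trigger.

- It first follows $\alpha'$.
- It ends the next batch after $\ell_-$ samples if their $x$-sum exceeds $\mu$, and after $\ell_+$ samples otherwise.
- It then follows $\alpha''$ for as long as needed.

Give this trigger the weight $(\ell_+/b)\,p(\alpha')\,p(\alpha'')\,\beta(d\mu)$.

Fix $\alpha\in\mathcal A_U$, and consider the triggers that make their test in batch $k$. To produce $\alpha$, such a trigger must have $\alpha'=(\alpha_1,\dots,\alpha_{k-1})$, and $\alpha''$ must begin with $(\alpha_{k+1},\alpha_{k+2},\dots)$. The latter word is a node of the tree of $\mathcal A_{U-|\alpha'|}$. Summing over $\alpha''$ and using (8), these triggers contribute

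$$\frac{\ell_+}b\prod_{i\ne k}p(\alpha_i)\times\begin{cases}-Y_k,&\alpha_k=\ell_-,\\+Y_k,&\alpha_k=\ell_+.\end{cases}$$

In both cases this equals $-p(\alpha)(\alpha_k/\ell_-)Y_k$. So $\Gamma_2$ induces the density

$$-p(\alpha)\sum_k\frac{\alpha_k}{\ell_-}Y_k.\tag{10}$$

*(c)* The measure $\Gamma_3$ also has $\theta=0$. Let $\alpha^0\in\mathcal A_U$ be the schedule with only short batches. Consider the trigger that follows a given schedule $\alpha'\in\mathcal A_U$ if $X>\mu$, and follows $\alpha^0$ otherwise. Give it the weight $p(\alpha')\beta(d\mu)$. By (6) and (8), $\Gamma_3$ induces the density

$$-p(\alpha)X+X\,\mathbf 1\{\alpha=\alpha^0\}.\tag{11}$$

**Step 3: Cancellation.** Let $\Gamma=\Gamma_1+\Gamma_2+\Gamma_3$, regarded as a measure on the disjoint union of the three families.

The reference measure is invariant under permutations within batches. Passing from the ordered record to the record therefore averages a density over those permutations. This replaces $Y_k$ by $(\ell_-/\alpha_k)Z_k$, so (9)–(11) add up to $X\,\mathbf 1\{\alpha=\alpha^0\}$.

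Thus $\Gamma$ induces the signed measure $X\,dB$ on records, where $B$ is the law of the record for $\theta=0$ and schedule $\alpha^0$.

Both $\nu$ and $\beta$ have total mass zero, and hence so does $\Gamma$. By (6) and Lemma A.3, $\int\theta\,d\Gamma=1$. Since $\nu$ is odd, $\int\theta\,d|\Gamma|=0$.

**Step 4: Total variation.** Put $E=e^{\lambda(U+\ell_+)}$. By (6), $\|\Gamma_1\|\le2GT^2E$ and $\|\Gamma_3\|\le4GTE$.

The numbers $|p(\alpha')|e^{-\lambda|\alpha'|}$ sum to one over all words with a given number of letters, and a schedule with $|\alpha'|<U$ has fewer than $T$ letters. Also $\ell_+/b\le T$. Hence

$$\|\Gamma_2\|\le\frac{\ell_+}b\,4GT\sum_{|\alpha'|<U}|p(\alpha')|\,e^{\lambda(U-|\alpha'|+\ell_+)}\le4GT^3E.$$

Altogether, $\|\Gamma\|\le10GT^3E=1/(Th_0)$.

**Step 5: The priors.** Define

$$\Pi_h=\Big(1-\frac1T\Big)\delta_{(0,\alpha^0)}+\frac1T\,\frac{|\Gamma|}{\|\Gamma\|}+h\,\Gamma.$$

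For $|h|\le h_0$, Steps 3 and 4 show that $\Pi_h$ is a probability measure with $\mathbb E\theta=h$. It is carried by one-test triggers and by $|\theta|\le1/(GT)$.

The law of the record is $dQ_h=dQ_0+hX\,dB$, and $Q_0\ge(1-1/T)B$. Since $|hX|\le1/T$, we have $Q_h\ge(1-2/T)B$. The Fisher information is therefore

$$\int X^2\,\frac{dB}{dQ_h}\,dB\le\frac{T_1\,\mathbb E_Px^2}{1-2/T}.\qquad\square$$

### D. Proof of the Lower Bounds in Theorem II.1

**Step 1: A submodel.** Let

$$x_j(\xi)=-\big\langle H^{-1}v,\ \nabla f_j(w^*,\xi)-\nabla f_j(w^*)\big\rangle,\qquad\sigma_j^2=\mathbb E x_j^2.$$

Then $|x_j|\le G:=2L/s$ and $\frac1n\sum_j\sigma_j^2=\sigma^2$. Give device $j$ the law $(1+\theta_jx_j)P_j$. Write $w^*_\theta$ for the resulting minimizer, and put $\theta_{\max}=\max_j|\theta_j|$.

The gradient of the perturbed objective at $w^*$ is

$$\bar g=\frac1n\sum_j\theta_j\,\mathbb E\big[x_j\nabla f_j(w^*,\xi)\big].$$

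For small $\theta_{\max}$, Assumption II.1 gives $w^*_\theta-w^*=-\bar H^{-1}\bar g$ with $\|\bar H-H\|\le C\theta_{\max}$. Consequently,

$$\Big|\langle v,w^*_\theta-w^*\rangle-\frac1n\sum_j\theta_j\sigma_j^2\Big|\le C\theta_{\max}\|\bar g\|.\tag{12}$$

Given any protocol, we use $\hat h=\langle v,\hat w-w^*\rangle/\sigma^2$ as an estimator of a scalar parameter $h$. We draw $h$ from the prior of Lemma A.4 on $[-h_1,h_1]$.

**Step 2: The centralized bound.** Take $\theta_j=h$ for all $j$, periodic triggers and $h_1=n^{-1/4}T^{-1/2}$. For large $n$ these laws belong to $\mathcal N$.

The Fisher information of all samples is at most $(1+o(1))nT\sigma^2$, and $h_1^{-2}=o(nT)$. The right side of (12) is $O(h_1^2)=o((nT)^{-1/2})$. Lemma A.4 gives

$$\mathcal R\ge(1-o(1))\frac{\sigma^2}{nT}.$$

This settles $c=\infty$. It also settles $c=1$, where $T=n^{o(1)}$ by Lemma A.1.

**Step 3: Using the triggers.** Let $c<\infty$, so that $T=n^{o(1)}$, and let $h_1\le h_0$. Given $h$, draw each pair $(\theta_j,\text{trigger}_j)$ independently from the distribution $\Pi_h$ of Proposition II.2 for $(P_j,x_j)$.

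Every realization is an instance in $\mathcal N$ with admissible one-test triggers. The Bayes risk is therefore at most the worst-case risk.

These triggers ignore the server's replies. Hence the output of any order-blind protocol, however interactive, is a function of the $n$ records and independent coins. The records are independent given $h$, so their total Fisher information is at most $n\sigma^2T_1/(1-2/T)$.

Given $h$, the $\theta_j$ are independent, have mean $h$ and satisfy $|\theta_j|\le1/(GT)$. Thus $\frac1n\sum_j\theta_j\sigma_j^2-\sigma^2h$ has $L^2$ norm at most $C/(T\sqrt n)$, and $\bar g$ has $L^2$ norm at most $C(h_1+n^{-1/2})$. Combining (12), Lemma A.4 and the triangle inequality in $L^2$,

$$\sqrt{\mathcal R}\ge\frac{\sigma^2}{\sqrt{n\sigma^2T_1/(1-2/T)+\pi^2/h_1^2}}-\frac CT\big(n^{-1/2}+h_1\big).\tag{13}$$

If $c<1$, take $T_1=0$ and $h_1=h_0=n^{-c/2+o(1)}$. Since $T\to\infty$ and $h_0\ge n^{-1/2}$ for large $n$, (13) gives $\sqrt{\mathcal R}\ge h_0/C$. So $\mathcal R\ge n^{-c+o(1)}$.

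If $1<c<\infty$, fix $\epsilon\in(0,1)$. Let $T_1$ be the smallest multiple of $\ell_-$ that is at least $T-(1-\epsilon)T_0$. Then $h_0\ge n^{-(1-\epsilon)/2-o(1)}$, so we may take $h_1=n^{-1/2}$. We have $h_1^{-2}=o(nT_1)$, and the last term of (13) is $o((nT)^{-1/2})$. Hence

$$\mathcal R\ge(1-o(1))\,\frac{\sigma^2}{n\,(T-(1-\epsilon)T_0)}.$$

Letting $\epsilon\to0$ completes the proof. □

### E. Proof of Theorem II.2

We work under $P'$ and omit the primes, as in Appendix B.

**Step 1: Time.** Lines 1 and 2 of the algorithm make $O(\ln\ln N)$ measurements, and $\sum_i\ln(1/\varepsilon_i)=O(\ln N)$. Since $1/\lambda\le\ell_+$, the time not spent on $T_a$ in the last measurement is at most

$$C\big(\ell_+\ln N+TN^{-0.1}\ln\ln N\big).$$

For large $n$, $\ln N\le2\ln n+\ln(T/\ell_+)$. The last measurement therefore has $T_a\ge T/2$ under the hypothesis of part 1, and $T_a=(1-o(1))T$ under that of part 2.

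**Step 2: Localization.** In lines 1 and 2 we have $nT_a\ge N^{0.9}$ and $\varepsilon\ge N^{-0.4}$. By Lemma A.2, all these measurements meet their accuracy outside an event of probability $o(N^{-2})$. Assume that they do.

Each gradient step satisfies

$$\|z^+-w^*\|\le\Big(1-\frac s{2L}\Big)\|z-w^*\|+\frac{\varepsilon_0}L.$$

For small $\varepsilon_0$ and large $k_0$, line 1 thus ends with $\|z-w^*\|\le\sqrt{\varepsilon_0}$.

Suppose that $\|z-w^*\|\le\sqrt{\varepsilon_i}$ at the start of iteration $i$. The Lipschitz Hessian gives $\|\hat H-H\|\le C\sqrt{\varepsilon_i}$. Hence

$$\|z^+-w^*\|\le\|I-\hat H^{-1}H\|\,\|z-w^*\|+C\big(\|z-w^*\|^2+\varepsilon_i\big)\le C\varepsilon_i.$$

For small $\varepsilon_0$, this is at most $\varepsilon_i^{3/4}\le\sqrt{\varepsilon_{i+1}}$, and all projections are inactive. By induction, line 2 ends with $\|z-w^*\|\le CN^{-0.4}$ and $\|\hat H-H\|\le CN^{-0.2}$.

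**Step 3: The last measurement.** By Lemma A.2,

$$\hat g(z)=H(z-w^*)+M+O(N^{-0.8}).$$

Outside an event of probability $o(N^{-2})$, the final projection is inactive and

$$\hat w-w^*=-H^{-1}M+O\big(N^{-0.6}+N^{-0.2}\|M\|\big).$$

Both $M$ and the error are always bounded, and $\mathbb E\|M\|^2\le C/N$. This proves part 1.

For part 2, order the terms of $\sqrt N\langle v,H^{-1}M\rangle$ by time and then by device. They are martingale differences of size $O(N^{-1/2})$. The gradient covariance of device $j$ at $z$ is $S_j+o(1)$, uniformly in $j$, on the event of Step 2. By Proposition II.1, the conditional variances sum to $\sigma^2+o(1)$ on that event and are always bounded.

The martingale central limit theorem [18, Corollary 3.1] gives the limit law, and the second moments converge as well. The argument applies along any sequence of laws and triggers, which gives uniformity.

**Step 4: Converse.** Suppose that $T/T_0\to c<\infty$ along a subsequence. If $c>1$, Theorem II.1 gives $nT\mathcal R/\sigma^2\to c/(c-1)>1$.

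Otherwise, let $T'=\lceil3T_0/2\rceil$. A protocol with deadline $T$ is also one with deadline $T'\ge T$, and its neighborhood $\mathcal N$ is larger. For $c=1$, the bound at $T'$ gives $\liminf nT\mathcal R/\sigma^2\ge2$. For $c<1$, the same comparison with any deadline $c'T_0$, where $c<c'<1$, gives $\mathcal R\ge n^{-c'+o(1)}$, so that $nT\mathcal R\to\infty$.

Efficiency thus requires $T/T_0\to\infty$, and $T_0\asymp\ell_+\ln n$. □

### F. Useful Lemmas

**Lemma A.1:** For $\ell_-\le\ell\le\ell_+$, we have $|1-\ell/d|\le e^{-\lambda\ell}$. Also $\lambda\ell_+\ge1$.

Under Assumption II.2, $\lambda\ell_+\le C$. If moreover $T\ge T_0/C$, then $\ell_+=o(T)$ and $\lambda^{-1}\ln T=o(T)$. If $T\le CT_0$, then $T\le n^{o(1)}$.

*Proof:* The function $(1-e^{-\lambda\ell})/\ell$ is decreasing, so $1-\ell/d\le e^{-\lambda\ell}$ for $\ell\ge\ell_-$. The function $(1+e^{-\lambda\ell})/\ell$ is decreasing, so $\ell/d-1\le e^{-\lambda\ell}$ for $\ell\le\ell_+$. By (3), $1/\ell_+\le1/d\le\lambda$.

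If $\ell_+\le2\ell_-$, then (2) gives $\ell_+-\ell_-\le2\ell_+e^{-\lambda\ell_-}$. Hence $\lambda\ell_+\le2\ln\big(2\ell_+/(\ell_+-\ell_-)\big)\le C$.

If $\ell_+\ge2\ell_-$ and $\lambda\ell_+\ge3$, concavity gives $1-e^{-\lambda\ell_-}\ge2(1-e^{-3/2})\ell_-/\ell_+$. This contradicts (3), because $2(1-e^{-3/2})>1+e^{-3}$.

The remaining claims follow from $T_0\asymp\ell_+\ln n$, from $\ln\ell_+=o(\ln n)$, and from $\lambda^{-1}\ln T\le\ell_+\ln\ell_++\ell_+\ln(T/\ell_+)$. □

**Lemma A.2:** Let $\phi_j$ be vector- or matrix-valued functions of a sample, determined by $\mathcal F(t_0)$, with $\|\phi_j\|\le L$. Write $\bar\phi_j=\int\phi_j\,dP_j$. With the weights of Algorithm 1, define

$$M=\frac1n\sum_{j,t}a_j(t)\big(\phi_j(\xi_j(t))-\bar\phi_j\big).$$

Then

$$\Big\|\frac1n\sum_{j,t}a_j(t)\phi_j(\xi_j(t))-\frac1n\sum_j\bar\phi_j-M\Big\|\le Le^{-\lambda T_b},$$

and $\mathbb P(\|M\|>\epsilon)\le Ce^{-\epsilon^2nT_a/C}$ for all $\epsilon>0$. For scalar $\phi_j$,

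$$\mathbb E[M^2\mid\mathcal F(t_0)]\le\frac{1+4\ell_+/T_a}{n^2T_a}\sum_j\operatorname{Var}_{P_j}\phi_j.$$

*Proof:* The first claim follows from the bound on $1-\sum_ta_j(t)$. Given $\mathcal F(t-1)$, the terms of $M$ at time $t$ are independent and centered. This gives the variance bound.

For each coordinate of $M$, conditional Hoeffding bounds and $\sum_{j,t}a_j(t)^2\le5n/T_a$ give

$$\mathbb Ee^{uM}\le\exp\Big(\frac{5u^2L^2}{2nT_a}\Big)\quad\text{for all real }u.$$

The tail bound follows. □

**Lemma A.3:** For an integer $D\ge1$ and $\rho>0$, there is an odd signed measure $\nu$ on $[-\rho,\rho]$ with $\|\nu\|\le D/\rho$ such that $\int q\,d\nu=q'(0)$ for every polynomial $q$ of degree at most $D$.

*Proof:* Bernstein's inequality [19, Chapter 4] gives $|q'(0)|\le(D/\rho)\max_{[-\rho,\rho]}|q|$. The Hahn–Banach and Riesz theorems provide a representing measure of norm at most $D/\rho$. Its odd part represents the same functional. □

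**Lemma A.4** (van Trees [17]): Let an observation have a density that is continuously differentiable in $h\in[-h_1,h_1]$, with score of mean zero and Fisher information at most $I$. If $h$ has the prior density $h_1^{-1}\cos^2(\pi h/(2h_1))$, then every randomized estimator satisfies

$$\mathbb E(\hat h-h)^2\ge\frac1{I+\pi^2/h_1^2}.$$
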